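# Kernel regression with Weibull-type tails without continuity in the covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a conditional Weibull-tail coefficient from $n$ observations with a random covariate in $\mathbb R^q$. The limit theorems of de Wet, Goegebeur, Guillou and Osmann (2016) require a Lipschitz covariate density and a small relative oscillation of the conditional survival function. For estimators based on one kernel, we prove asymptotic normality under a weaker local condition and for an arbitrary covariate distribution.

Suppose next that the second order term is uniformly bounded by a regularly varying function $B$ of negative index, and that the covariate density is bounded above and below on the unit cube. Then continuity can be dropped altogether: for suitable bandwidths and thresholds, the Gaussian limit holds at almost every point where the usual second order condition holds. In this setting we also find the minimax integrated risk, constant included. Under a regular bound $w$ on the $L^p$ modulus of continuity of the conditional distribution, it is equivalent to $B(\ln N_n)$, where $N_n=\min\{n,w(n^{-1/q})^{-p}\}$. When $w$ decays like a power, one estimator attains this risk without knowledge of $p$, $w$ or $B$.

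**Keywords:** Extreme value statistics, Weibull-type distribution, regression, minimax risk, adaptive estimation.

## 1 Introduction

The Gaussian, gamma and Weibull distributions all have extreme value index zero, and their tails are distinguished by the Weibull-tail coefficient. When a positive response $Y$ is recorded with a covariate $X\in\mathbb R^q$, this coefficient becomes a function $\theta(x)>0$. It is defined through the conditional quantile function $Q(\cdot\,;x)$ by

$$\phi(y;x):=\ln Q(1-e^{-y};x)=\theta(x)\ln y+\ln\ell(y;x),\tag{1}$$

where $\ell(\cdot\,;x)$ is slowly varying at infinity.

De Wet et al. (2016) introduced kernel estimators of $\theta(x)$ and proved their asymptotic normality in their Theorems 1 and 2. Gardes and Girard (2016) treated functional covariates, Goegebeur et al. (2015) robust estimation, and Ushize Rutikanga and Diop (2021) censoring. As far as we know, all existing limit theorems for this problem assume that the conditional distribution is continuous at $x$, and no minimax result is available. For lower bounds without covariates, see Beirlant et al. (2006).

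Continuity is a substantial restriction here. A mixture of finitely many Weibull-type distributions has the largest of their coefficients, whatever the weights. A tiny set of covariate values can therefore determine the tail in a whole window.

In this paper we remove the continuity assumption and determine what its removal costs.

- Theorem 1 extends both theorems of de Wet et al. (2016), in the case of one kernel. It needs no covariate density and uses a weaker oscillation condition. For a renormalized estimator, it also drops their condition that keeps the rate below $(\ln n)^{1-\varepsilon}$.
- Theorem 2 gives the Gaussian limit at almost every point satisfying the second order condition, for a merely measurable dependence on the covariate. It assumes a uniform second order bound $B$ and a density bounded above and below on the unit cube.
- Theorem 3 gives the exact asymptotic minimax risk in that setting. For smoothness $s\in(0,1]$ in $L^p$, it is $B(\min\{1,sp/q\}\ln n)$. Thus the covariate costs nothing to first order exactly when $sp\ge q$, the Sobolev embedding threshold.
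- Theorem 4 attains this risk, simultaneously for all $s\in(0,1]$, $p$ and $B$, with a data-driven window.

Several of our tools come from earlier work. The exact normalization is due to Gardes and Girard (2006), for the univariate Hill-type estimator. Gardes and Stupfler (2014) measured oscillation on the log-quantile scale for Pareto-type tails, and Stone (1977) showed that ordinary regression needs no continuity. Our lower bound uses two distributions that differ only in the far tail, as in Hall and Welsh (1984). It also uses moment matching (Lepski et al., 1999) on cells containing boundedly many design points, as in Shen et al. (2020) and Aronow and Lopatto (2026). Selecting the largest window that passes a test goes back to Lepski (1990), although our test is different.

Section 2 introduces the estimators and gives their limiting distributions. Section 3 treats the minimax risk and the choice of the window, and Section 4 concludes. All proofs are in the appendix.

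## 2 Construction and asymptotic properties

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and let $\bar F(\cdot\,;x)$ be the conditional survival function. For a bandwidth $h_n$ and a non-random threshold $\omega_n$, put $W_i:=K((x-X_i)/h_n)$ and

$$T_\tau:=\sum_{i=1}^nW_i\ln^\tau(Y_i/\omega_n)\mathbf 1\{Y_i>\omega_n\},\qquad \hat L_n:=-\ln\frac{T_0}{\sum_iW_i},\qquad L_n:=-\ln\bar F(\omega_n;x).$$

Let $\mu_\tau(L):=\mathbb E\ln^\tau(1+E/L)$, with $E$ standard exponential. For $0\le u<t$ we consider

$$\hat\theta_n(x;t,u):=\left(\frac{T_t\,\mu_u(\hat L_n)}{T_u\,\mu_t(\hat L_n)}\right)^{1/(t-u)},\qquad \check\theta_n(x;t,u):=\hat L_n\left(\frac{T_t\,\Gamma(u+1)}{T_u\,\Gamma(t+1)}\right)^{1/(t-u)}.$$

The two families of de Wet et al. (2016), with equal kernels, are $\check\theta_n(x;t,0)$ and $\check\theta_n(x;t+1,t)$. The variance factor will be

$$\Sigma_{t,u}:=\frac1{(t-u)^2}\operatorname{Var}\left(\frac{E^t}{\Gamma(t+1)}-\frac{E^u}{\Gamma(u+1)}\right).$$

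We keep two of their assumptions.

**Assumption $(\mathcal R)$** For some $\rho(x)<0$ and some function $b(y;x)\to0$, uniformly in $\lambda\ge1$ as $y\to\infty$,
$$\ln\frac{\ell(\lambda y;x)}{\ell(y;x)}=b(y;x)\,\frac{\lambda^{\rho(x)}-1}{\rho(x)}\,(1+o(1)).$$

**Assumption $(\mathcal K)$** The kernel $K$ is a bounded density supported in the unit ball.

Let $e_\tau(z):=\mathbb E[\ln^\tau(Y/\omega_n)\mid Y>\omega_n,X=z]$ and $\Omega_n:=\{z:K((x-z)/h_n)>0\}$. The condition $(\mathcal F)$ of de Wet et al. (2016) asks that the relative oscillation $\Phi_n$ of $\bar F(\omega_n;z)e_\tau(z)$ over the window tend to zero. Their proofs use it for $\tau\le3t$, in our notation. We replace it by the following.

**Assumption $(\mathcal H)$** There are sets $\mathcal E_n\subset\Omega_n$ with $n\mathbb P(X\in\mathcal E_n)\to0$ such that
$$\Psi_n:=\sup_{z\in\Omega_n\setminus\mathcal E_n}\left\{\left|\frac{\ln\bar F(\omega_n;z)}{\ln\bar F(\omega_n;x)}-1\right|+\sup_{0\le\tau\le3t}\left|\frac{e_\tau(z)}{e_\tau(x)}-1\right|\right\}\to0.$$

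Put $\alpha_j:=\mathbb E[W_1^j\mathbf 1\{X_1\notin\mathcal E_n,\,Y_1>\omega_n\}]$ and $\nu_n:=n\alpha_1^2/\alpha_2$.

**Theorem 1** *Let $X$ have an arbitrary distribution, and assume (1), $(\mathcal R)$ at $x$, $(\mathcal K)$ and $(\mathcal H)$. If $\omega_n\to\infty$ and $n\alpha_2\to\infty$, then*

$$\hat\theta_n(x;t,u)-\theta(x)=\theta(x)\sqrt{\Sigma_{t,u}/\nu_n}\;\mathcal Z_n+b(L_n;x)(1+o_{\mathbb P}(1))+O_{\mathbb P}(\Psi_n),\tag{2}$$

*where $\mathcal Z_n\xrightarrow{\mathcal D}N(0,1)$, and*

$$\check\theta_n(x;t,u)-\hat\theta_n(x;t,u)=-\frac{\theta(x)(t+u+1)}{2L_n}(1+o_{\mathbb P}(1)).\tag{3}$$

*In particular, if $\sqrt{\nu_n}\,\Psi_n\to0$ and $\sqrt{\nu_n}\,b(L_n;x)\to\lambda\in\mathbb R$, then*
$$\sqrt{\nu_n}\,[\hat\theta_n(x;t,u)-\theta(x)]\xrightarrow{\mathcal D}N(\lambda,\theta^2(x)\Sigma_{t,u}).$$
*Here $\nu_n$ can be replaced by $T_0^2/\sum_iW_i^2\mathbf 1\{Y_i>\omega_n\}$. The same limit holds for $\check\theta_n$ if and only if $\sqrt{\nu_n}/L_n\to0$.*

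Under the assumptions of de Wet et al. (2016), we can take $\mathcal E_n=\emptyset$. Then $\Psi_n=O(\Phi_n)$ and $\nu_n\sim nh_n^q\bar F(\omega_n;x)g(x)/\|K\|_2^2$, where $g$ is the covariate density. Theorem 1 therefore contains their Theorems 1 and 2 for equal kernels.

The gain is visible even in smooth models. Take $\bar F(y;z)=\exp(-y^{1/\theta(z)})$, with $\theta$ continuously differentiable and $\nabla\theta(x)\ne0$. Then $\Phi_n\to0$ forces $h_nL_n\ln L_n\to0$, whereas $(\mathcal H)$ holds as soon as $h_n\ln L_n\to0$.

The exceptional sets $\mathcal E_n$ allow us to go much further. From now on $I:=[0,1]^q$, $|\cdot|$ is the maximum norm, and vol is Lebesgue measure. Fix constants $0<\theta_-<\theta_+$, $0<g_-\le1\le g_+$ and $C_0\ge0$. Fix also a non-increasing function $B:[1,\infty)\to(0,\infty)$, regularly varying with index $\rho<0$.

**Assumption $(\mathcal B)$** The covariate has a density $g$ on $I$ with $g_-\le g\le g_+$. For every $z\in I$ we have $\theta_-\le\theta(z)\le\theta_+$ and $|\phi(1;z)|\le C_0$. Moreover $\phi(\cdot\,;z)$ is locally absolutely continuous on $[1,\infty)$, with
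$$|y\phi'(y;z)-\theta(z)|\le B(y)\quad\text{for almost every }y\ge1.$$

This assumption does not compare different covariate values. To make such comparisons, let

$$D(z,z'):=\sup_{y\ge1}\frac{|\phi(y;z)-\phi(y;z')|}{1+\ln y}.$$

Call $w:(0,1]\to(0,\infty)$ a *regular modulus* if it has the following properties:

- $w(\delta)$ is non-decreasing, $w(0+)=0$, and $w(\delta)/\delta$ is non-increasing;
- $m(y):=-\ln w(e^{-y})$ is regularly varying at infinity, and $m(y)/y$ has a limit $s\in[0,1]$.

Examples are $C\delta^s$ with $0<s\le1$, and $C/\ln(e/\delta)$, for which $s=0$. Let $1\le p<\infty$.

**Assumption $(\mathcal W)$** For a regular modulus $w$ and all $\Delta\in\mathbb R^q$ with $0<|\Delta|\le1$,
$$\left(\int_{I\cap(I-\Delta)}D(z,z+\Delta)^p\,dz\right)^{1/p}\le w(|\Delta|).$$

Let $\mathcal P(p,w,B)$ be the class of distributions satisfying $(\mathcal B)$ and $(\mathcal W)$, and put

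$$N_n:=\min\{n,\;w(n^{-1/q})^{-p}\}.$$

For an individual distribution, $(\mathcal W)$ is no restriction.

**Proposition 1** *Every distribution satisfying $(\mathcal B)$ belongs to $\mathcal P(p,w,B)$ for some regular modulus $w$.*

**Theorem 2** *Let the distribution of $(X,Y)$ belong to $\mathcal P(p,w,B)$, and assume $(\mathcal K)$. The following holds for almost every $x\in I$ at which $(\mathcal R)$ is satisfied. Put $k_n:=nh_n^q\bar F(\omega_n;x)$. Suppose that $nh_n^q\le N_n^a$ for some $a<1$, and that $k_n\to\infty$, $\ln k_n=o(L_n)$ and $\sqrt{k_n}\,b(L_n;x)\to\lambda\in\mathbb R$. Then*
$$\sqrt{k_ng(x)}\,[\hat\theta_n(x;t,u)-\theta(x)]\xrightarrow{\mathcal D}N\left(\lambda\sqrt{g(x)},\;\theta^2(x)\|K\|_2^2\,\Sigma_{t,u}\right).$$
*The same limit holds for $\check\theta_n$ if and only if $\sqrt{k_n}/L_n\to0$.*

Since $N_n\to\infty$, such bandwidths and thresholds always exist.

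As an example, let $U$ be a union of open cubes, centered on a dense sequence in $I$, with sides $r_l$. Suppose that $\operatorname{vol}U<1$ and $\sum_lr_l^{q-s}<\infty$ for some $s\in(0,1)$. Take $\ell=1$, with $\theta=\theta_+$ on $U$ and $\theta=\theta_-$ elsewhere. At every interior point $x\notin U$, the responses in any ball around $x$ have Weibull-tail coefficient $\theta_+\ne\theta(x)$. For a continuous kernel, $(\mathcal F)$ fails there whatever the bandwidth. Nevertheless $(\mathcal W)$ holds with $p=1$ and $w(\delta)=C\delta^s$, so Theorem 2 applies with $N_n\asymp n^{s/q}$.

## 3 Minimax risk and choice of the window

We now show that $\ln N_n$ is the right measure of the available information. For $1\le r<\infty$ and an estimator $\hat\theta$ of the function $\theta$, let

$$R_n(\hat\theta):=\sup_{\mathcal P(p,w,B)}\left(\mathbb E\int_I|\hat\theta(x)-\theta(x)|^r\,dx\right)^{1/r}.$$

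Let $Z_1\ge\dots\ge Z_M$ be the log-responses of the $M$ nearest neighbors of $x$, and put

$$\tilde\theta(x;M,k):=\frac1{k\,\mu_1(\ln(M/k))}\sum_{l=1}^k(Z_l-Z_{k+1}).$$

This is $\hat\theta_n(x;1,0)$ with uniform weights and an order statistic as threshold.

**Theorem 3** *For every class $\mathcal P(p,w,B)$ and every $1\le r<\infty$,*
$$\inf_{\hat\theta}R_n(\hat\theta)\sim B(\ln N_n),\qquad n\to\infty,$$
*where the infimum is over all estimators. For $0<a<1$, the estimator $\min\{\tilde\theta(\cdot\,;M,k),\theta_+\}$ with $M=\lfloor N_n^a\rfloor$ and $k=\lceil\exp\sqrt{\ln N_n}\rceil$ has risk at most $(a^\rho+o(1))B(\ln N_n)$.*

For $w(\delta)=C\delta^s$ the minimax risk is thus equivalent to

$$\max\{1,q/(sp)\}^{|\rho|}\,B(\ln n).$$

Under a Hölder condition of any order, $(\mathcal W)$ holds for every $p$, and the dimension has no effect on this constant. Under bounded variation ($s=p=1$), the risk is multiplied by exactly $q^{|\rho|}$. For $w(\delta)=C/\ln(e/\delta)$ the rate itself changes, to $B(p\ln\ln n)$.

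The window in Theorem 3 depends on $p$ and $w$. To select it from the data, let

$$k:=\lceil\exp\sqrt{\ln n}\rceil,\qquad\gamma:=(\ln\ln n)^{-1/3},\qquad L:=\ln(M/k).$$

Let $\hat M(x)$ be the largest power of two $M\in[k^2,n^{1-\gamma}]$ for which

$$\frac L{\ln k}(Z_1-Z_{k+1})\le\frac{Z_{k+1}}{\ln L}+\gamma^2.\tag{4}$$

This compares the slope at the top of the local Weibull quantile plot with the slope from the origin. Put $\theta_n^*(x):=\min\{\tilde\theta(x;\hat M(x),k),\ln n\}$, with $\theta_n^*(x):=0$ if no $M$ passes the test.

**Theorem 4** *For every class $\mathcal P(p,w,B)$ whose modulus has $s>0$, and every $1\le r<\infty$,*
$$R_n(\theta_n^*)\sim B(\ln N_n).$$

The estimator $\theta_n^*$ uses none of the quantities that define the class. Adaptation is therefore free, even in the constant. The reason is that atypical observations which affect the estimate must also make the top of the quantile plot too steep.

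## 4 Conclusion

Under a uniform second order bound and a covariate density bounded above and below, the conditional Weibull-tail coefficient can be estimated without continuity in the covariate. Roughness enters the minimax risk only through the effective sample size $N_n$. We have not treated estimators with two different kernels, or adaptation when $s=0$. The justification of the rule (4) is asymptotic, and its finite sample calibration remains to be studied.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line, and $n$ is large. We write $Y_i=\exp\phi(E_i;X_i)$, where the $E_i$ are independent standard exponential variables, independent of the covariates.

**Lemma 1** *For fixed $\tau\ge0$ we have $|d\ln\mu_\tau(L)/d\ln L|\le\tau$ and, as $L\to\infty$,*
$$L^\tau\mu_\tau(L)=\Gamma(\tau+1)\left(1-\frac{\tau(\tau+1)}{2L}+o(1/L)\right).$$
*Under $(\mathcal R)$, if $\omega_n\to\infty$,*
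$$e_\tau(x)=\theta^\tau(x)\mu_\tau(L_n)\left(1+\frac{\tau\,b(L_n;x)}{\theta(x)}(1+o(1))\right).$$

**Proof of Lemma 1**

The first claim follows from $y/(1+y)\le\ln(1+y)$. The second follows by dominated convergence from $(\ln(1+y)/y)^\tau=1-\tau y/2+o(y)$, since the left side differs from 1 by at most $Cy$.

Under $(\mathcal R)$, $\phi(\cdot\,;x)$ is ultimately continuous and strictly increasing. Given $X=x$ and $Y>\omega_n$, the variable $\ln(Y/\omega_n)$ is therefore distributed as

$$\ln\Lambda\,\{\theta(x)+b(L_n;x)\,J(\Lambda)(1+o(1))\},\qquad\Lambda:=1+E/L_n,\quad J(\Lambda):=\frac{\Lambda^{\rho(x)}-1}{\rho(x)\ln\Lambda},$$

with a uniform $o(1)$. We have $0\le J\le1$ and $J(1+)=1$. Expanding the $\tau$th power and using dominated convergence gives the last claim. $\square$

**Proof of Theorem 1**

With probability tending to one no covariate lies in $\mathcal E_n$. We may therefore replace $W_i$ by $W_i\mathbf 1\{X_i\notin\mathcal E_n\}$, keeping the same notation. Since $\alpha_2\le C\alpha_1$, we have $\nu_n\ge cn\alpha_2\to\infty$.

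Let $U_\tau:=T_\tau/(n\alpha_1e_\tau(x))$. Conditioning on $X_1$ and using $(\mathcal H)$, for $\tau\le3t$,

$$\mathbb E[W_1^j\ln^\tau(Y_1/\omega_n)\mathbf 1\{Y_1>\omega_n\}]=\alpha_je_\tau(x)(1+O(\Psi_n)).$$

Hence $\mathbb EU_\tau=1+O(\Psi_n)$. By the Cauchy–Schwarz inequality, $\alpha_1^2/\alpha_2\le e^{-L_n(1-\Psi_n)}\to0$. Lemma 1 then gives, for $\tau,\tau'\le t$,

$$\nu_n\operatorname{Cov}(U_\tau,U_{\tau'})\to\frac{\Gamma(\tau+\tau'+1)}{\Gamma(\tau+1)\Gamma(\tau'+1)}.$$

The third absolute moments of the summands of $\sqrt{\nu_n}\,U_\tau$ add up to at most $Cn\alpha_3/(n\alpha_2)^{3/2}\le C(n\alpha_2)^{-1/2}$. By Lyapounov's theorem, the centered difference $\sqrt{\nu_n}(U_t-U_u-\mathbb E[U_t-U_u])$ converges to $N(0,(t-u)^2\Sigma_{t,u})$.

Next, $\alpha_j/\mathbb EW_1^j$ lies between $e^{-L_n(1+\Psi_n)}$ and $e^{-L_n(1-\Psi_n)}$. Therefore

$$\frac{\mathbb EW_1^2}{n(\mathbb EW_1)^2}\le\frac{e^{-L_n(1-3\Psi_n)}}{\nu_n}.$$

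Chebyshev's inequality yields $\hat L_n=L_n(1+O(\Psi_n))+O_{\mathbb P}(\nu_n^{-1/2})$. By Lemma 1, $\mu_\tau(\hat L_n)/\mu_\tau(L_n)=1+O_{\mathbb P}(\Psi_n)+o_{\mathbb P}(\nu_n^{-1/2})$, and so

$$\hat\theta_n=\left(\frac{U_t}{U_u}\right)^{1/(t-u)}\{\theta(x)+b(L_n;x)(1+o(1))\}\{1+O_{\mathbb P}(\Psi_n)+o_{\mathbb P}(\nu_n^{-1/2})\}.$$

This gives (2). The expansion of $\mu_\tau$, applied to $\check\theta_n/\hat\theta_n$, gives (3). Finally, $U_0$ and $\sum_iW_i^2\mathbf 1\{Y_i>\omega_n\}/(n\alpha_2)$ tend to one in probability by Chebyshev's inequality. $\square$

From here on $(\mathcal B)$ is in force. It implies

$$|\phi(y;z)-\theta(z)\ln y|\le C\quad(y\ge1),\qquad\theta_-/2\le y\phi'(y;z)\le2\theta_+\quad(y\text{ large}),\tag{5}$$

uniformly in $z$. In particular $D$ is bounded. For large $v$, the function $V(v;z):=-\ln\bar F(e^v;z)$ is the inverse of $\phi(\cdot\,;z)$.

Put $\psi(z):=\phi(\cdot\,;z)/(1+\ln(\cdot))$. This is a bounded measurable map from $I$ into the separable Banach space of continuous functions on $[1,\infty)$ with a limit at infinity. In the supremum norm, $D(z,z')=\|\psi(z)-\psi(z')\|$.

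**Proof of Proposition 1**

Let $w_0(\delta)$ be the supremum of the left side of $(\mathcal W)$ over $|\Delta|\le\delta$. It is bounded by a constant $C_1$, and it tends to zero with $\delta$ because translation is continuous in $L^p$.

Choose $y_0=0$ and $y_{l+1}\ge2y_l+1$ with $w_0(e^{-y_l})\le C_1e^{-l}$. Set $m(y_l):=l-1-\ln C_1$ and interpolate linearly. Then $0\le m'\le1$, $m\to\infty$ and $m(2y)-m(y)\le2$, so $m$ is slowly varying. Hence $w(e^{-y}):=e^{-m(y)}$ defines a regular modulus with $w\ge w_0$. $\square$

The next lemma shows that a typical window with fewer than $N_n^a$ points contains no atypical observation.

**Lemma 2** *Let $0<a<1$. There is $c>0$ such that every distribution in $\mathcal P(p,w,B)$ admits sets $A_n\subset I$ with the following properties. First, $\operatorname{vol}(\limsup A_n)=0$. Second, for all $n$ beyond an index depending only on $a$ and the class, $\operatorname{vol}A_n\le N_n^{-c}$ and*
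$$n\operatorname{vol}\{z\in I:|z-x|\le h,\ D(z,x)>N_n^{-c}\}\le N_n^{-c}$$
*whenever $x\notin A_n$ and $nh^q\le N_n^a$.*

**Proof of Lemma 2**

Let $\psi_j$ be the average of $\psi$ over the dyadic cubes of side $2^{-j}$. By Jensen's inequality and $(\mathcal W)$,

$$\int_I\|\psi_{j+1}-\psi_j\|^p\le\int_I\|\psi-\psi_j\|^p\le2^qw(2^{-j})^p.\tag{6}$$

We treat together all $n$ with $\lfloor\ln N_n\rfloor=i$, and write $n_i$ for the smallest of them. Put

$$c_1:=\frac{1-a}{p+q+3},\qquad\xi:=e^{-c_1i},\qquad\bar h:=(e^{a(i+1)}/n_i)^{1/q}.$$

All the radii concerned satisfy $h\le\bar h$. Also $\bar h\le\xi$, because $n_i\ge e^i$.

Let $j_1$ be the smallest $j$ with $w(2^{-j})^p\le e^{-(1-c_1)i}$, and let $j_0$ be the largest $j\le j_1$ with $2^{-j}\ge\bar h/\xi$. By (6), the set $G:=\{\|\psi-\psi_{j_1}\|>\xi\}$ has volume at most $Ce^{-i}\xi^{-p-1}$. Let $A_n$ consist of the points $x$ of the following three kinds:

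(a) $x\in G$, or $\operatorname{vol}\{z\in G:|z-x|\le h\}>h^qe^{-i}\xi^{-p-2}$ for some $h$;

(b) $x$ is within $\bar h$ of the boundary of its cube of level $j_0$;

(c) that cube contains a cube of some level $j+1$, with $j_0\le j<j_1$, on which $\|\psi_{j+1}-\psi_j\|>\xi/j_1$.

The first set has volume $O(\xi)$ by the Hardy–Littlewood maximal inequality. The second has volume $O(\xi)$ by the choice of $j_0$.

If $s=0$, then $i=o(\ln n_i)$ and $\ln(\xi/\bar h)\sim q^{-1}\ln n_i$. Regular variation of $m$ gives $-p\ln w(2\bar h/\xi)\sim i$. Hence $j_0=j_1$, and (c) is empty.

If $s>0$, then $2^{j_1sp}\le e^i$ and $\ln n_i\sim i\max\{1,q/(sp)\}$. Consequently

$$2^{jq}w(2^{-j})^p\le n_ie^{-i+o(i)}\quad\text{for all }j\le j_1.$$

By (6), the number of offending cubes in (c) is at most $Cj_1(j_1/\xi)^pn_ie^{-i+o(i)}$. Each lies in a cube of level $j_0$, which has volume at most $(2\bar h/\xi)^q$ when $j_0<j_1$. So (c) has volume at most $\xi^{-p-q}e^{-(1-a)i+o(i)}\le\xi$.

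Thus $\operatorname{vol}A_n=O(\xi)$. Since $A_n$ depends only on $i$, the Borel–Cantelli lemma gives $\operatorname{vol}(\limsup A_n)=0$.

Now let $x\notin A_n$, $z\notin G$ and $|z-x|\le h$. Then $\psi_{j_0}(z)=\psi_{j_0}(x)$, and telescoping gives $D(z,x)\le4\xi$. Moreover

$$n\operatorname{vol}\{z\in G:|z-x|\le h\}\le Ce^{-(1-a)i}\xi^{-p-2}\le C\xi.$$

The lemma follows with $c=c_1/2$. $\square$

**Proof of Theorem 2**

Take an interior Lebesgue point $x$ of $g$ that lies outside $\limsup A_n$ for every rational $a$. The assumptions give $h_n\to0$, $L_n\to\infty$ and $L_n\le\ln N_n$. Put $\xi:=N_n^{-c}$ and $\mathcal E_n:=\{z\in\Omega_n:D(z,x)>\xi\}$. By Lemma 2, $n\mathbb P(X\in\mathcal E_n)\to0$.

Let $z\in\Omega_n\setminus\mathcal E_n$ and $v\ge\ln\omega_n$. Since $\phi(V(v;z);z)=\phi(V(v;x);x)$,

$$|\phi(V(v;z);x)-\phi(V(v;x);x)|\le\xi(1+\ln V(v;z)).$$

By (5), $|\ln V(v;z)-\ln V(v;x)|\le C\xi v$. It follows that

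$$|V(v;z)-V(v;x)|\le C\xi L_n\ln L_n\to0\quad\text{for }0\le v-\ln\omega_n\le1.$$

Also by (5), $V(\ln\omega_n+y;z)\ge L_n+cL_ny$ for $y\ge1$.

For $0<\tau\le3t$ we have

$$\bar F(\omega_n;z)e_\tau(z)=\int_0^\infty\tau y^{\tau-1}e^{-V(\ln\omega_n+y;z)}\,dy,$$

and at $z=x$ this is at least $ce^{-L_n}L_n^{-3t}$. Splitting the integral at $y=1$ gives

$$\Psi_n=O(\xi L_n\ln L_n+e^{-cL_n}).$$

As $\ln k_n=o(L_n)$, we obtain $\sqrt{k_n}\,\Psi_n\to0$.

Finally, $\bar F(\omega_n;z)\sim\bar F(\omega_n;x)$ uniformly on $\Omega_n\setminus\mathcal E_n$, and $\mathbb P(X\in\mathcal E_n)=o(h_n^q)$. At a Lebesgue point this gives $n\alpha_j\sim k_ng(x)\int K^j$. Hence $\nu_n\sim k_ng(x)/\|K\|_2^2$, and Theorem 1 applies. $\square$

For the upper bounds in Theorems 3 and 4, let $x$ be uniformly distributed on $I$ and independent of the sample. Call a sequence *negligible* if it is $o((\ln N_n)^{-l})$ for every $l$, uniformly over the class and the windows considered. A negligible sequence is $o(B(\ln N_n)^r)$.

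Call one of the $M$ neighbors *bad* if $D(X_i,x)>1/k$. Let $E_{(1)}\ge\dots\ge E_{(M)}$ be the exponential variables of the neighbors, and put $Z_l^*:=\phi(E_{(l)};x)$ and $L:=\ln(M/k)$.

**Lemma 3** *Suppose that $\ln M\asymp\ln N_n$, $\ln k\asymp\sqrt{\ln N_n}$, and $k'\ge0$ is an integer with $k'/k$ negligible. Put $\xi':=(1+\ln(2\ln M))/k$. Outside an event of negligible probability, the following hold.*

*(i) $|E_{(k+1)}-L|\le1$ and $E_{(1)}\le\ln M+\sqrt{\ln k}$.*

*(ii) If none of $E_{(1)},\dots,E_{(k+1)}$ belongs to a bad neighbor, then $Z_l\ge Z_l^*-\xi'$ for $l\le k+1$.*

*(iii) If in addition at most $k'$ bad neighbors have $\ln Y_i\ge Z_{k+1}$, then $Z_l\le Z_{l-k'}^*+\xi'$ for $k'<l\le k+1$, and*
$$|\tilde\theta(x;M,k)-\theta(x)|\le(1+o(1))B(L).$$

**Proof of Lemma 3**

By Rényi's representation, $E_{(k+1)}$ has mean $L+O(1/k)$ and variance at most $1/k$. Hence $|E_{(k+1)}-L|\le k^{-1/4}$ with probability $1-O(k^{-1/2})$. A union bound for $E_{(1)}$ completes (i).

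A neighbor that is not bad satisfies $|\ln Y_i-\phi(E_i;x)|\le\xi'$ if $E_i\ge1$, and $\ln Y_i\le C_0$ otherwise. This gives the inequalities for $Z_l$ in (ii) and (iii).

Given $E_{(k+1)}$, the statistic $H:=k^{-1}\sum_{l\le k}\ln(E_{(l)}/E_{(k+1)})$ is an average of $k$ independent variables with mean $\mu_1(E_{(k+1)})$ and bounded coefficient of variation. By Chebyshev's inequality and Lemma 1, $H/\mu_1(L)=1+O(k^{-1/4})$ with probability $1-O(k^{-1/2})$. By $(\mathcal B)$,

$$\Big|k^{-1}\sum_{l\le k}(Z_l^*-Z_{k+1}^*)-\theta(x)H\Big|\le B(L-1)H.$$

All log-responses in the window are at most $C\ln\ln M$, by (i) and (5). Replacing the $Z_l^*$ by the $Z_l$ therefore changes this average by at most

$$2\xi'+C(k'/k)\ln\ln M+C(E_{(k+1-k')}-E_{(k+1)}).$$

The last term has mean $O(k'/k)$. By Markov's inequality, the whole change is negligible outside an event of negligible probability. It remains so after division by $\mu_1(L)\sim1/L$. $\square$

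**Proof of Theorem 3**

*Upper bound.* Fix $a<a'<1$ and take $nh^q=N_n^{a'}$. The ball of radius $h$ around $x$ contains at least $N_n^a$ covariates, except with negligible probability. By Lemma 2 with exponent $a'$, it contains no bad one, again except with negligible probability.

Lemma 3 with $k'=0$ bounds the error by $(1+o(1))B(a\ln N_n)\sim a^\rho B(\ln N_n)$. The estimator is bounded, so the exceptional event does not affect the risk. Letting $a\uparrow1$ gives the upper bound on the minimax risk.

*Lower bound: building blocks.* Take a uniform covariate. Fix a small $\epsilon>0$ and $\theta_-<\theta_0<\theta_1<\theta_+$. For a level $S=S_n\to\infty$, chosen below, put $\beta:=(1-\epsilon)B(S+1)$.

For $j\in\{0,1\}$ and $\zeta\in[0,2]$, define a distribution by $\phi(y)=\ln y$ for $y\le1$ and, for $y\ge1$,

$$\phi(y)=\{\theta_0+(\theta_1-\theta_0)(\zeta-1)_+\}\ln y+\beta\{1-2(1-j)(1-\zeta)_+\}(\ln(y/S))_+.$$

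Let $\theta_j^\zeta$ be its tail coefficient, so that $\theta_j^0=\theta_0+(2j-1)\beta$. Let $f_j^\zeta$ and $\bar G_j^\zeta=\exp(-V_j^\zeta)$ be the density and survival function of $\ln Y$. For $\zeta=2$ they do not depend on $j$, and we write $f_*$ and $V_*$.

All these densities agree on $v\le0$. On $v>0$, $f_j^\zeta$ equals $V_j^\zeta\exp(-V_j^\zeta)$ divided by a slope $y\phi'(y)\in[\theta_-,\theta_+]$. There $V_j^\zeta\ge1$ is non-increasing in $\zeta$, so

$$f_j^{\zeta'}\le Cf_j^\zeta\quad\text{for }\zeta'\le\zeta.\tag{7}$$

We have $f_0^\zeta(v)=f_1^\zeta(v)$ unless $\zeta\le1$ and $v\ge\theta_0\ln S$. In that region $V_j^\zeta\ge\max\{S,V_*\}$ and $V_*\le(V_j^\zeta)^{(\theta_0+\beta)/\theta_1}$, with an exponent bounded away from one. Hence

$$f_j^\zeta(v)\le e^{-(1-\epsilon)\max\{S,V_*(v)\}}f_*(v)\quad\text{for }\zeta\le1,\ v\ge\theta_0\ln S.\tag{8}$$

We shall perturb these distributions. Suppose that a density $f$ equals $f_j^\zeta$ on $v\le0$ and satisfies $|f/f_j^\zeta-1|\le d(v)$, where $d$ is non-increasing and uniformly $o(1)$. The same relative bound then holds for the survival function. At $v=\phi(y)$, where $\phi$ now belongs to $f$, we get $|V_j^\zeta(v)-y|\le Cd(v)$. Since $y\phi'(y)=ye^{-y}/f(v)$, it follows for $y\ge1$ that

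$$|y\phi'(y)-\theta_j^\zeta|\le\beta\mathbf 1\{y\le S+1\}+Cd(v)\le(1-\epsilon)B(y)+Cd(v).\tag{9}$$

*Reduction.* We shall choose $S$ with $\limsup S/\ln N_n\le(1+\epsilon)/(1-4\epsilon)$ and construct two priors, indexed by $j$, with three properties:

1. The random model belongs to $\mathcal P(p,w,B)$ with probability tending to one.
2. $\theta=\theta_j^0$ outside a random set $U$ with $\mathbb E\operatorname{vol}U\to0$.
3. The total variation distance between the two marginal distributions of the sample tends to zero.

For every real $\vartheta$ we have $\sum_j\min\{|\vartheta-\theta_j^0|,2\beta\}^r\ge2\beta^r$. Averaging this bounded loss over $x$ and the two priors gives $R_n(\hat\theta)^r\ge(1-o(1))\beta^r$ for all estimators. The lower bound follows on letting $\epsilon\downarrow0$.

*Case 1: $sp\ge q$.* Here $\ln N_n\sim\ln n$. Take $S=(1+\epsilon)\ln n$ and the two models $f_j^0$, which do not depend on the covariate. The total variation distance is at most $ne^{-S}\to0$.

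*Case 2: $m$ is slowly varying.* Take $S=\ln N_n/(1-4\epsilon)$ and $\eta=e^{-(1-2\epsilon)S}$. Divide $I$ into cubes of side $\delta=n^{-3}$, and put each into $U$ independently with probability $\eta$. Under prior $j$, use the density $f_j^0$ outside $U$, and on $U$ use

$$f_*+(1-j)\frac{1-\eta}\eta(f_1^0-f_0^0).$$

By (8), this is a density, and (9) applies with $\zeta=2$ and $d=e^{-\epsilon\max\{S,V_*\}}$. As $Cd(\phi(y))\le\epsilon B(y)$ for all $y\ge1$, Assumption $(\mathcal B)$ holds.

With probability tending to one, $\operatorname{vol}U\le e^{-(1-3\epsilon)S}$. The integral in $(\mathcal W)$ is at most $C\min\{\operatorname{vol}U,|\Delta|/\delta\}$. For $|\Delta|\ge\delta^2$ this is below $w(\delta^2)^p=N_n^{-1+o(1)}$. For $|\Delta|<\delta^2$ it is below $C|\Delta|^{1/2}\le w(|\Delta|)^p$, since $s=0$. Thus $(\mathcal W)$ holds.

With probability tending to one, no cube contains two covariates. On this event the responses are independent under both marginals, with common density $(1-\eta)f_1^0+\eta f_*$. This proves property 3.

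*Case 3: $sp<q$ and $m$ has positive index.* Take

$$\delta=\lceil n^{(1+\epsilon)/q}\rceil^{-1},\qquad S=\frac{-p\ln w(\delta)}{1-4\epsilon}.$$

The index of $m$ is at most one, so $S$ satisfies the required bound. Since the index is positive, every power of $\ln n$ is $e^{o(S)}$. Fix an integer $J>1/\epsilon$, and put $\sigma:=e^{-\epsilon S/J}$ and $R:=e^{(1-\epsilon)S}$.

Lagrange interpolation at $J+1$ equally spaced points gives signed measures $\nu$ on $[1-\sigma,1]$ and $\nu'$ on $[0,R]$ such that

$$\int P\,d\nu=P(0),\qquad\int P\,d\nu'=P(1)-P(0)$$

for all polynomials $P$ of degree at most $J$. Their total variations are at most $C\sigma^{-J}$ and $C/R$.

Let $\Pi_0$ and $\Pi_1$ be the probability measures proportional to $\delta_{(0,0)}+(\nu\otimes\nu')^+$ and $\delta_{(0,1)}+(\nu\otimes\nu')^-$, where $\delta_{(0,j)}$ is a point mass. The two normalizing constants agree. Hence $\Pi_0$ and $\Pi_1$ give the same integral to every polynomial of degree at most $J$ in each variable. Also $\Pi_j\{(0,j)\}\ge1-Ce^{-(1-2\epsilon)S}$.

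Under prior $j$, attach independent pairs $(\pi_u,\tau_u)\sim\Pi_j$ to the nodes $u\in\delta\mathbb Z^q\cap I$. Call $u$ active if $\pi_u\ne0$, and let $U$ be the set of points at distance less than $2\delta$ from an active node. Then $\mathbb E\operatorname{vol}U\le Ce^{-(1-2\epsilon)S}$.

For a set $\mathcal C$ of nodes, define

$$\zeta_{\mathcal C}(z):=\max_{u\in\mathcal C}\min\{2,(4-2|z-u|/\delta)_+\},\qquad\tau(z):=\sum_u\tau_u\prod_{l=1}^q(1-|z_l-u_l|/\delta)_+,$$

with $\zeta_\emptyset:=0$. The products form a partition of unity on $I$. Write $\zeta(z)$ for $\zeta_{\mathcal C}(z)$ when $\mathcal C$ is the set of active nodes.

Now let $\mathcal C$ contain each node $u$ independently with probability $\pi_u$, and put

$$f(\cdot\mid z):=\mathbb E_{\mathcal C}\Big[f_j^{\zeta_{\mathcal C}(z)}+(\tau(z)-j)\big(f_1^{\zeta_{\mathcal C}(z)}-f_0^{\zeta_{\mathcal C}(z)}\big)\Big].\tag{10}$$

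As a function of the pairs $(\pi_u,\tau_u)$, this expression is the same for $j=0$ and $j=1$. It is affine in each $\pi_u$ and each $\tau_u$, and depends on them only if $|z-u|<2\delta$.

We first check $(\mathcal B)$. We have $\zeta_{\mathcal C}(z)\le\zeta(z)$, with equality with probability at least $1-\sigma$. Moreover $\tau(z)\ne j$ implies $\zeta(z)=2$. So when equality holds, the bracket in (10) is $f_j^{\zeta(z)}$. Otherwise, by (7) and (8), its absolute value is at most $Cf_j^{\zeta(z)}$. Thus

$$|f(\cdot\mid z)/f_j^{\zeta(z)}-1|\le C\sigma.\tag{11}$$

In particular (10) is a probability density, and it equals $f_j^0$ outside $U$.

Put $\theta(z):=\theta_j^{\zeta(z)}$. Since $\sigma=o(B(2\ln n))$, (9) gives the slope bound in $(\mathcal B)$ for $1\le y\le2\ln n$. For $y>2\ln n$ we redefine $y\phi'(y;z):=\theta(z)$. Then $(\mathcal B)$ holds, and the distribution of the sample changes by at most $1/n$ in total variation.

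We next check $(\mathcal W)$. For $1\le y\le2\ln n$, only values $0\le v\le C\ln\ln n$ are involved. On this range

$$|\partial_\zeta\bar G_j^\zeta(v)|\le(\ln n)^C\,\bar G_j^\zeta(v).$$

The functions $\zeta_{\mathcal C}$ and $\tau$ are Lipschitz, with constants $2/\delta$ and $CR/\delta$. Integrate (10) over $(v,\infty)$ and differentiate in $z$. The first term contributes at most $(\ln n)^C\delta^{-1}\bar G_j^{\zeta(z)}(v)$, by monotonicity in $\zeta$. The second contributes only where $\zeta(z)=2$, and there (8) absorbs the factor $R$ and gives the same bound.

By (11), the logarithm of the conditional survival function is therefore $(\ln n)^C/\delta$-Lipschitz in $z$. Its derivative in $v$ is at most $-c$. So $\phi(y;\cdot)$ is $(\ln n)^C/\delta$-Lipschitz for $1\le y\le2\ln n$. As $\theta$ is $C/\delta$-Lipschitz and $D$ is bounded,

$$D(z,z')\le(\ln n)^C\min\{1,|z-z'|/\delta\},$$

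and $D(z,z')=0$ if $z,z'\notin U$.

With probability tending to one, $\operatorname{vol}U\le e^{-(1-3\epsilon)S}$. The left side of $(\mathcal W)$ is then at most

$$(\ln n)^Ce^{-(1-3\epsilon)S/p}\min\{1,|\Delta|/\delta\}\le w(\delta)\min\{1,|\Delta|/\delta\}\le w(|\Delta|).$$

It remains to prove property 3. The probability that some node has more than $J$ covariates within distance $2\delta$ is at most

$$C\delta^{-q}(n\delta^q)^{J+1}=O(n^{1-\epsilon J})\to0.$$

Outside this event, the likelihood $\prod_if(\ln Y_i\mid X_i)$ is a polynomial of degree at most $J$ in each $\pi_u$ and each $\tau_u$. Its expectations under the two priors are therefore equal. $\square$

**Proof of Theorem 4**

By Theorem 3, only the upper bound is needed. Since $s>0$, we have $\ln N_n\asymp\ln n$. All statements below hold outside events of negligible probability. There are $O(\ln n)$ windows, so they hold for all windows simultaneously. Fix $a<1$, and let $M_0$ be the largest power of two not exceeding $N_n^a$. Then $M_0\in[k^2,n^{1-\gamma}]$.

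*The window $M_0$ passes the test.* As in the proof of Theorem 3, it contains no bad neighbor. By Lemma 3 with $k'=0$ and $(\mathcal B)$, the left side of (4) is at most

$$\theta(x)+O\big(B(L)+(\ln k)^{-1/2}\big)=\theta(x)+o(\gamma^2).$$

By (5), the right side is $\theta(x)+\gamma^2+O(\gamma^3)$. Hence $\hat M(x)\ge M_0$.

*Bad neighbors have small exponential variables.* Let $M_0\le M\le n^{1-\gamma}$, and put $d_n:=\gamma sp\ln n/(4q)$. The $M$ neighbors lie within the radius $h$ given by $h^q=2M/(g_-n)$, and $w(h)^p\le e^{-2d_n}$. Recall that $x$ is uniform. By $(\mathcal W)$ and Markov's inequality, the expected number of bad points within this radius with $E_i>L-d_n$ is at most

$$CMk^pw(h)^pe^{-L+d_n}\le Ck^{p+1}e^{-d_n},$$

which is negligible. We may therefore assume that

$$E_i\le L-d_n\quad\text{for every bad neighbor }i.\tag{12}$$

Lemma 3(i) and (ii) now give $Z_{k+1}\ge v_0:=\frac12\theta_-\ln L$.

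*A window that passes the test gives an accurate estimate.* Put $k':=\lceil k^{1-\gamma^2}\rceil$, so that $k'/k$ is negligible. Condition on $x$ and the covariates. Let $v^*$ be the smallest $v\ge v_0$ with

$$\sum_{i\text{ bad}}e^{-V(v;X_i)}\le k'/2.$$

By Chebyshev's inequality, at most $k'$ bad neighbors have $\ln Y_i\ge v^*$. If $Z_{k+1}\ge v^*$, Lemma 3(iii) applies and gives

$$|\tilde\theta(x;M,k)-\theta(x)|\le(1+o(1))B(L)\le(a^\rho+o(1))B(\ln N_n).\tag{13}$$

We show that (4) fails when $Z_{k+1}<v^*$. In that case $v^*>v_0$, so the sum at $v^*$ equals $k'/2$. Write $V_i:=V(v^*;X_i)$. Whenever $v^*>v_0$, except with conditional probability at most $\exp(-k^{\gamma^2}/2)$, some bad neighbor satisfies

$$E_i\ge V_i+(1-2\gamma^2)\ln k.$$

By (5), $V_i\ge L^c$, so $B(V_i)=o(\gamma^2)$. Using $(\mathcal B)$, the inequality $\ln(E_i/V_i)\ge(E_i-V_i)/E_i$ and (12), we obtain

$$Z_1-Z_{k+1}\ge\phi(E_i;X_i)-\phi(V_i;X_i)\ge\{\theta(X_i)-B(V_i)\}\frac{(1-2\gamma^2)\ln k}{L-d_n}.$$

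Since $d_n/L\ge c\gamma$, the left side of (4) is at least $\theta(X_i)+c\gamma$. On the other hand, $V_i\le L$, so

$$Z_{k+1}<v^*\le\phi(L;X_i)\le\theta(X_i)\ln L+C.$$

The right side of (4) is thus at most $\theta(X_i)+2\gamma^2$, and the test fails.

Consequently (13) holds for $M=\hat M(x)$. As $0\le\theta_n^*\le\ln n$, the exceptional events do not affect the risk, and $\limsup R_n(\theta_n^*)/B(\ln N_n)\le a^\rho$. The estimator does not depend on $a$, so we may let $a\uparrow1$. $\square$
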